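# A NOTE ON THE SAMPLE SIZES AT WHICH THE MODAL INTERVAL CAN FAIL UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\dots$ be a stationary, strongly mixing sequence whose marginal density has a separated mode $M$, of finite or infinite height, and let $a_n$ decrease to zero. Let $M_n$ be the midpoint of an interval of length $2a_n$ holding as many of the first $n$ observations as possible. With no assumption on the rate of mixing, the sum of $a_n/n$ over those $n$ for which $|M_n-M|>\delta$ is shown to be finite with probability one, for each $\delta>0$. Conversely, take any such density and any infinite union of blocks $[2^j,2^{j+1})$ on which $a_n/n$ is summable. There is a strongly mixing Markov chain with that density for which $M_n$ converges in probability to a wrong point along those blocks. The proofs rest on a one-sided Glivenko–Cantelli theorem whose rate does not depend on the rate of mixing. For bounded densities, with windows and mixing bounds that are powers of $\log n$, the exact worst-case exponent for the number of blocks in error is also found.

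*Keywords and phrases:* Mode, modal interval, strong mixing, Glivenko–Cantelli theorem, logarithmic density.

## 1. Introduction and review.

Chernoff (1964) proposed to estimate a mode $M$ by the midpoint $M_n$ of a most populated interval of length $2a_n$. Wegman (1971) studied this estimate for independent observations and three kinds of mode: a finite peak of the density (Type I), an infinite peak (Type II), and a largest atom (Type III). For an atom his proof uses only the Glivenko–Cantelli theorem. It allows every $a_n\to0$ and remains valid for every stationary ergodic sequence. For a peak he uses the law of the iterated logarithm, and $a_n$ must vanish more slowly than $(\log\log n/n)^{1/2}$.

The application he describes, a record of blood flow, is a time series. We ask what condition on $a_n$ takes the place of his when the observations are only strongly mixing. The empirical distribution function may then converge arbitrarily slowly, so his argument admits no window at all.

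For independent observations much shorter windows are known to suffice; see Romano (1988) for kernel estimates. Modes and conditional modes of dependent data are treated by Collomb, Härdle and Hassani (1987), Khardani, Lemdani and Ould Saïd (2012), Hwang and Shin (2016), and Ba, Feng, Shi and Lyu (2026). These authors assume a quantitative bound on the dependence and pass through uniform convergence of a density estimate. The rates in the strong law given by Berbee (1987) and Rio (1995) likewise require rates of mixing.

Györfi (1981) estimates a density without such rates, but assumes that conditional densities given the past exist. Under ergodicity alone, Györfi and Lugosi (1992) show that kernel density estimates can fail, and Adams and Nobel (1998) show that every density estimate can fail.

We find that, for decreasing windows and a separated mode (Condition 1 below), every stationary strongly mixing sequence satisfies

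$$\sum_n \frac{a_n}{n}\,1[\,|M_n-M|>\delta\,]<\infty\quad\text{with probability one, for each }\delta>0. \tag{1.1}$$

No joint densities are assumed. For every such density, (1.1) is the only obstacle to failure in probability along a union of dyadic blocks. In particular, $M_n$ can converge in probability to a wrong point if and only if $\sum a_n/n<\infty$. Its errors have logarithmic density zero for all strongly mixing sequences if and only if $\liminf a_n\log n>0$.

We also determine what a slow rate of mixing adds. Let the density be bounded, let $a_n=(\log n)^{-\gamma}$, and let the mixing coefficients be $O((\log n)^{-\theta})$, with $\gamma,\theta>0$. If $\gamma<\theta$, the estimate is strongly consistent. If $\theta<\gamma<\theta+1$, the worst-case growth exponent of the number of dyadic blocks in error is $\gamma-\theta$. If $\gamma>\theta+1$, the estimate can converge in probability to a wrong point.

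Several of our devices are borrowed. Comparing averages of lengths $n$ and $2n$ is familiar from ergodic square functions (Jones, Ostrovskii and Rosenblatt (1996)), and choosing a good length by a decrease of entropy is in the spirit of Tao (2016). Covariance bounds for mixing vectors that are free of the dimension go back to Dehling and Philipp (1982). The random partition in Lemma 2.1 is that of Datar, Immorlica, Indyk and Mirrokni (2004). The Markov chains in Section 3 are of the kind used by Doukhan, Massart and Rio (1994).

## 2. Consistency at most sample sizes.

Throughout, $\{X_t\}$ is a strictly stationary real sequence. We take it to be two-sided and defined on its sample space, with shift $S$, so that $X_t\circ S=X_{t+1}$. Its marginal law is $\mu$, and $\mu_n$ is the empirical measure of $X_1,\dots,X_n$. The $a_n$ are positive, nonincreasing, and tend to zero. The estimate $M_n$ is any measurable maximizer of $x\mapsto\mu_n(x-a_n,x+a_n)$.

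CONDITION 1. The law $\mu$ has a density $f$, and for every $\delta>0$,

$$\operatorname*{ess\,sup}_{|x-M|>\delta}f(x)<\operatorname*{ess\,sup}_x f(x)\le\infty .$$

This holds, for instance, if $f$ vanishes at infinity and has one-sided limits everywhere, and the larger limit at $M$, finite or not, exceeds both limits at every other point. Thus jumps and infinite peaks are allowed.

Let $\alpha(m)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(X_t,t\le0)$ and $A'\in\sigma(X_t,t\ge m)$. Always $\alpha(m)\le\frac14$. Strong mixing means $\alpha(m)\to0$, and it implies ergodicity. We need less.

CONDITION 2. The sequence is ergodic, and $\alpha(m)<\frac14$ for some $m\ge1$.

Our first lemma says that a quantity which can be read off both from the past and from the future is nearly deterministic.

LEMMA 2.1. *Assume Condition 2. Let $\xi=(\xi_1,\xi_2,\dots)$ be a real sequence depending measurably on $(X_t,t\ge1)$, and let $\eta$ be one depending on $(X_t,t\le0)$. Suppose that $\xi-\eta\in\ell^2$ and $\xi\circ S-\xi\in\ell^2$ with probability one. Then $\xi(\omega)-\xi(\omega')\in\ell^2$ for $P\times P$-almost all $(\omega,\omega')$.*

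PROOF. For fixed $\omega'$, the event $\{\omega:\xi(\omega)-\xi(\omega')\in\ell^2\}$ is invariant up to a null set, so it has probability zero or one. If it has probability one for some $\omega'$, the conclusion follows. Suppose that it always has probability zero.

Put $\zeta=\xi\circ S^m$, with $m$ as in Condition 2. Almost everywhere, $\zeta(\omega)-\eta(\omega)\in\ell^2$ and $\zeta(\omega')-\eta(\omega)\notin\ell^2$. We may therefore choose finite sets $R_k=\{k,\dots,k'\}$ so that, with $|x|_k^2=\sum_{i\in R_k}x_i^2$,

$$|\zeta(\omega)-\eta(\omega)|_k\to0,\qquad |\zeta(\omega')-\eta(\omega)|_k\to\infty\qquad\text{in probability.}$$

On an auxiliary space take independent standard normal $Z_i$ and an independent $V$, uniform on $(0,1)$. Define

$$\chi_k(x)=(-1)^{\lfloor V+\sum_{i\in R_k}Z_ix_i\rfloor}.$$

The mean of $\chi_k(x)\chi_k(y)$ is $\psi(|x-y|_k)$. Here $\psi(s)=Ew(sZ_1)$, where $w$ has period 2 and equals $1-2|t|$ on $[-1,1]$. Clearly $\psi(s)\to1$ as $s\to0$. Also $\psi(s)\to0$ as $s\to\infty$, because $sZ_1$ becomes uniform modulo 2.

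For fixed $V$ and $Z_i$, the covariance of the signs $\chi_k(\zeta)$ and $\chi_k(\eta)$ is at most $4\alpha(m)$. Averaging gives

$$E\psi(|\zeta(\omega)-\eta(\omega)|_k)-E\psi(|\zeta(\omega')-\eta(\omega)|_k)\le4\alpha(m)<1.$$

The left side tends to one, a contradiction. ∎

We next fix some notation. Let $\Gamma_j=\{n:2^j\le n<2^{j+1}\}$ be the $j$th *block*. Every positive nonincreasing sequence $b_n$ satisfies

$$\tfrac12b_{2^{j+1}}\le\sum_{n\in\Gamma_j}\frac{b_n}{n}\le b_{2^j},\qquad \sum_j(b_{2^j}-b_{2^{j+1}})<\infty. \tag{2.1}$$

Suppose that $\mu$ has no atoms, fix $0<\varepsilon\le1$, and put

$$D_n(\varepsilon)=\sup_I\,[\mu_n(I)-(1+\varepsilon)\mu(I)],$$

the supremum being over all intervals.

Choose an integer $u$ with $2^{-u}\le\varepsilon/3$. For a fixed $q\in\{2^u+1,\dots,2^{u+1}\}$ and for $j\ge u$, write

$$n_j=q2^{j-u},\qquad \lambda_j=\mu_{n_j},\qquad \lambda_j^*=\lambda_j\circ S^{-n_j}.$$

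Thus $\lambda_j^*$ is the empirical measure of $X_{1-n_j},\dots,X_0$, and $(\lambda_j+\lambda_j^*)/2=\lambda_{j+1}\circ S^{-n_j}$.

For each $l\ge1$, cut the line into $2^l$ intervals of probability $2^{-l}$, called the *cells of level $l$*. Let $G(j,l)$ be the event that some such cell has $\lambda_j(I)>(1+\varepsilon/3)2^{-l}$.

If $n\in\Gamma_j$, then $\mu_n\le(1+\varepsilon/3)\lambda_j$ for one of the values of $q$. Every interval $I$ is covered by cells of total probability at most $\mu(I)+2^{1-l}$. Since $(1+\varepsilon/3)^2\le1+\varepsilon\le2$, we obtain

$$n\in\Gamma_j\ \text{ and }\ D_n(\varepsilon)>2^{2-l}\quad\Longrightarrow\quad G(j,l)\text{ occurs for some }q. \tag{2.2}$$

There are finitely many $q$, and we treat them one at a time.

For probability measures $\lambda,\lambda'$ define, summing over the cells of level $l$,

$$\|\lambda-\lambda'\|_l=\sum|\lambda(I)-\lambda'(I)|,\qquad H_l(\lambda,\lambda')=\sum\big(\lambda(I)^{1/2}-\lambda'(I)^{1/2}\big)^2,$$

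$$d_l(\lambda,\lambda')=2^{-l}\sum\big(e^{-2^l\lambda(I)}-e^{-2^l\lambda'(I)}\big)^2.$$

The function $e^{-x^2}$ has Lipschitz constant less than one. This gives the first of the elementary inequalities

$$d_l\le H_l\le\|\lambda-\lambda'\|_l\le2H_l^{1/2},\qquad \|\lambda_j\circ S^t-\lambda_j\|_l\le 2|t|/n_j. \tag{2.3}$$

Finally let $e_{l,j}=E\sum\lambda_j(I)\log(2^l\lambda_j(I))$, so that $0\le e_{l,j}\le l$. From $(1+s)\log(1+s)+(1-s)\log(1-s)\ge s^2$ we get

$$\frac{x\log x+y\log y}{2}-\frac{x+y}{2}\log\frac{x+y}{2}\ge\frac{(x-y)^2}{4(x+y)}\ge\frac{(x^{1/2}-y^{1/2})^2}{4}.$$

Summing over cells and using stationarity,

$$EH_l(\lambda_j,\lambda_j^*)\le4(e_{l,j}-e_{l,j+1}). \tag{2.4}$$

LEMMA 2.2. *Assume Condition 2. Let $j$ range over a set of integers not less than $u$, with levels $l(j)$ and weights $v_j>0$ such that $\sum v_j2^{-j}<\infty$. If $\sum v_jd_{l(j)}(\lambda_j,\lambda_j^*)<\infty$ with probability one, then*

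$$\sum v_j2^{-l(j)}1[G(j,l(j))]<\infty\quad\text{with probability one.}$$

PROOF. Let $\xi$ have coordinates $(v_j2^{-l(j)})^{1/2}\exp(-2^{l(j)}\lambda_j(I))$, indexed by $j$ and the cells $I$ of level $l(j)$. Define $\eta$ in the same way from $\lambda_j^*$. By (2.3), Lemma 2.1 applies. Thus for almost every $\omega$, which we now fix,

$$Z(\omega')=\sum v_jd_{l(j)}(\lambda_j(\omega),\lambda_j(\omega'))$$

is finite for almost every $\omega'$. Choose $C$ with $P(Z>C)\le\varepsilon/14$.

Suppose that $\omega\in G(j,l(j))$, and let $I$ be a cell responsible for this. Since $E\lambda_j(I)=2^{-l(j)}$, Markov's inequality gives

$$P\{\omega':2^{l(j)}\lambda_j(\omega')(I)\le1+\varepsilon/6\}\ge\varepsilon/7.$$

So on a subset of $[Z\le C]$ of probability at least $\varepsilon/14$, the $j$th term of $Z$ is at least $c\,v_j2^{-l(j)}$, where $c=(e^{-1-\varepsilon/6}-e^{-1-\varepsilon/3})^2$. Integrating $Z$ over $[Z\le C]$ shows that the required sum at $\omega$ is at most $14C/(c\varepsilon)$. ∎

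The following theorem replaces the law of the iterated logarithm.

THEOREM 2.1. *Assume Condition 2, and let $\mu$ have no atoms. If $b_n>0$ is nonincreasing and tends to zero, and $0<\varepsilon\le1$, then*

$$\sum_n\frac{b_n}{n}\,1[D_n(\varepsilon)>b_n]<\infty\quad\text{with probability one.}$$

PROOF. Let $l(j)$ be the least $l\ge1$ with $2^{2-l}\le b_{2^{j+1}}$. It is nondecreasing and tends to infinity, and $b_{2^{j+1}}<2^{3-l(j)}$ for large $j$. By (2.1) and (2.2), it is enough to prove for each $q$ that

$$\sum_j2^{-l(j)}1[G(j,l(j))]<\infty\quad\text{with probability one.} \tag{2.5}$$

The $j\ge u$ with $l(j)=l$ form a finite interval $r_l\le j<t_l$, possibly empty. Put $p_l=\lceil2^l/l^2\rceil$. Since $\sum p_l2^{-l}<\infty$, we may ignore up to $2p_l$ terms of (2.5) at each level. In particular we discard the levels with $t_l-r_l\le2p_l$. From now on $l$ and $k$ range over the remaining levels.

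By (2.4), $\sum_jEH_l(\lambda_j,\lambda_j^*)\le4l$. Hence there is an integer $s_l$ with

$$r_l+p_l\le s_l<r_l+2p_l,\qquad EH_l(\lambda_{s_l},\lambda_{s_l}^*)\le4l^32^{-l}. \tag{2.6}$$

We ignore the terms with $r_l\le j<s_l$. By Lemma 2.2 with $v_j=1$, it remains to show that

$$\sum_lQ_l<\infty\ \text{ with probability one, where }\ Q_l=\sum_{s_l\le j<t_l}d_l(\lambda_j,\lambda_j^*). \tag{2.7}$$

Apply Lemma 2.1 to the coordinates $l\,\lambda_{s_l}(I)^{1/2}$ and $l\,\lambda^*_{s_l}(I)^{1/2}$, where $I$ is a cell of level $l$. Its hypotheses follow from (2.6) and (2.3). Fixing a suitable $\omega'$, we obtain nonrandom probability measures $\nu_l=\lambda_{s_l}(\omega')$ such that $\sum l^2H_l(\lambda_{s_l},\nu_l)<\infty$ with probability one. Put $g_l=\|\lambda_{s_l}-\nu_l\|_l$, so that $0\le g_l\le2$. By (2.3) and the Schwarz inequality, $\sum g_l<\infty$ with probability one.

The expectations $Eg_l$ need not be summable, so we introduce the weights

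$$W_l=\exp\Big(-\sum_{k>l}g_k\Big).$$

They tend to one with probability one. Since $g\le3(1-e^{-g})$ on $[0,2]$, a telescoping sum gives

$$\sum_lg_lW_l\le3. \tag{2.8}$$

The weights are also nearly invariant. By (2.3), $|W_l\circ S^t-W_l|\le|t|\rho_l$, where $\rho_l=2\sum_{k>l}1/n_{s_k}$. Thus by stationarity

$$\big|E[W_l\,(Y\circ S^t)]-E[W_lY]\big|\le2|t|\rho_l\qquad\text{whenever }|Y|\le2. \tag{2.9}$$

The $t_l$ with $l<k$ are distinct integers not exceeding $r_k$. Therefore

$$\sum_ln_{t_l}\rho_l=2\sum_k\sum_{l<k}2^{t_l-s_k}\le4\sum_k2^{-p_k}<\infty. \tag{2.10}$$

Now let $\Psi_l(\lambda)=2^{-l}\sum\exp(-2^{l+1}\lambda(I))$, summed over the cells of level $l$. It takes values in $[0,1]$, and $|\Psi_l(\lambda)-\Psi_l(\lambda')|\le2\|\lambda-\lambda'\|_l$. Expanding the squares in $d_l$ gives the identity

$$d_l(\lambda_j,\lambda_j^*)=\Psi_l(\lambda_j)+[\Psi_l(\lambda_j)-2\Psi_l(\lambda_{j+1})]\circ S^{-n_j}.$$

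Multiply by $W_l$, take expectations using (2.9), and sum over $s_l\le j<t_l$. The sum telescopes, and

$$\begin{aligned}E[W_lQ_l]&\le2E\big[W_l\big(\Psi_l(\lambda_{s_l})-\Psi_l(\lambda_{t_l})\big)\big]+2n_{t_l}\rho_l\\&\le4E[W_lg_l]+4E\big[W_l\|\lambda_{t_l}-\nu_l\|_l\big]+2n_{t_l}\rho_l.\end{aligned}$$

The measure $\lambda_{t_l}$ is an average of measures $\lambda_{s_l}\circ S^t$ with $0\le t<n_{t_l}$. Hence $\|\lambda_{t_l}-\nu_l\|_l$ is at most the corresponding average of $g_l\circ S^t$. A second use of (2.9) yields

$$E[W_lQ_l]\le8E[W_lg_l]+10n_{t_l}\rho_l.$$

By (2.8) and (2.10), $\sum W_lQ_l$ has finite expectation. Since $W_l\to1$, this proves (2.7). ∎

A one-sided bound is enough for the mode, because the necessary lower bound on the largest count follows by averaging.

THEOREM 2.2. *Under Conditions 1 and 2, (1.1) holds.*

PROOF. Let $h$ be the essential supremum of $f$ on $|x-M|>\delta/2$. By Condition 1 there are a number $h'>h$ and a bounded interval $I_0$ with $\mu(I_0)>h'|I_0|$. Integrating $\mu_n(x-a_n,x+a_n)$ over the $x$ within $a_n$ of $I_0$, we find

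$$\mu_n(M_n-a_n,M_n+a_n)\ge\frac{2a_n\,\mu_n(I_0)}{|I_0|+2a_n}.$$

By the ergodic theorem the right side eventually exceeds $2a_nh'$.

If $|M_n-M|>\delta$ and $a_n<\delta/2$, the same interval has probability at most $2a_nh$. Choose $\varepsilon\in(0,1]$ so that $c=2(h'-(1+\varepsilon)h)>0$. Then with probability one, for all large $n$,

$$|M_n-M|>\delta\quad\Longrightarrow\quad D_n(\varepsilon)>ca_n. \tag{2.11}$$

Apply Theorem 2.1 with $b_n=ca_n$. ∎

Given $\delta>0$, say that the block $\Gamma_j$ is *in error* if $|M_n-M|>\delta$ for some $n\in\Gamma_j$.

THEOREM 2.3. *Assume Condition 1. Let $a_n=(\log n)^{-\gamma}$ for $n\ge2$, and let $\alpha(n)=O((\log n)^{-\theta})$, where $\gamma,\theta>0$. For every $\delta>0$ and every real $\kappa>\gamma-\theta$,*

$$\sum_{j\ge1}j^{-\kappa}\,1[\Gamma_j\text{ is in error}]<\infty\quad\text{with probability one.}$$

*In particular, if also $\kappa>0$, only $o(J^\kappa)$ of the first $J$ blocks are in error. If $\gamma<\theta$, then $M_n\to M$ with probability one.*

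PROOF. We first bound $e_{l,j}$. The ratio $(y\log y-y+1)/(y^{1/2}-1)^2$ extends continuously to $[0,\infty)$ and is asymptotic to $\log y$. It is therefore at most $Cl$ on $[0,2^l]$, for an absolute constant $C\ge1$. Moreover, if $Y\ge0$ and $EY=1$, then $E(Y^{1/2}-1)^2\le2\operatorname{Var}Y^{1/2}$.

Let $U$ and $V$ be the unit vectors with coordinates $(\lambda_j\circ S^m)(I)^{1/2}$ and $\lambda_j^*(I)^{1/2}$, indexed by the cells of level $l$. They have the same law. Let $U'$ have this law too and be independent of $V$. Taking $Y=2^l\lambda_j(I)$ above, we get

$$e_{l,j}\le Cl\,E|U'-V|^2 .$$

For a standard normal vector $Z$, we have $e^{-|x-y|^2/2}=E\cos\langle Z,x-y\rangle$. Expand the cosine as a sum of two products. Functions of $U$ and of $V$ that are bounded by one have covariance at most $4\alpha(m)$. Since $|U'-V|^2\le2$, it follows that

$$\tfrac14E|U'-V|^2\le E\big(1-e^{-|U'-V|^2/2}\big)\le\tfrac12E|U-V|^2+8\alpha(m).$$

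By (2.3) and (2.4), $E|U-V|^2\le8(e_{l,j}-e_{l,j+1})+4m2^{-j}$. Combining these bounds,

$$e_{l,j+1}\le\Big(1-\frac1{32Cl}\Big)e_{l,j}+m2^{-j}+\alpha(m).$$

Let $J$ be a large power of 2. Iterating over $J/2\le j<J$ with $m=2^{J/4}$ gives

$$e_{l,J}\le l\,e^{-J/(64Cl)}+32Cl\big(2^{-J/4}+\alpha(2^{J/4})\big). \tag{2.12}$$

Take $c$ and $\varepsilon$ from (2.11). For $J\le j<2J$, let $l(j)$ be the least $l\ge1$ with $2^{2-l}\le c\,a_{2^{2J}}$. Then $2^{-l(j)}$ is of exact order $j^{-\gamma}$, and $l(j)=O(\log J)$. With $v_j=j^{\gamma-\kappa}$, the bounds (2.3), (2.4) and (2.12) give

$$\sum_{J\le j<2J}v_j\,Ed_{l(j)}(\lambda_j,\lambda_j^*)=O(J^{\gamma-\kappa-\theta}\log J).$$

This is summable over powers of 2. Lemma 2.2, with (2.2) and (2.11), proves the first assertion. The other two follow from Kronecker's lemma and from the choice $\kappa=0$, respectively. ∎

## 3. Inconsistency.

Let $r$ be a Borel function with values in $(0,1]$. Put $\bar r=\int r\,d\mu$ and $\pi(dx)=r(x)\mu(dx)/\bar r$. Take independent variables $U_t$, uniform on $(0,1)$, and $Y_t$, with law $\pi$. Let

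$$X_t=Y_t\ \text{ if }U_t\le r(X_{t-1}),\qquad X_t=X_{t-1}\ \text{ otherwise.} \tag{3.1}$$

The measure $\mu(dx)r(x)\pi(dy)$ is symmetric, so this chain is reversible with stationary law $\mu$. We use its stationary version.

To bound its mixing coefficients, start a second copy at time 0 from an independent $X_0'$ with law $\mu$, and drive it by the same $U_t,Y_t$, $t\ge1$. This copy is independent of $(X_t,t\le0)$, so $\alpha(n)\le P(X_n\ne X_n')$.

Let $T$ be the first $t\ge1$ with $U_t\le s$. The copies agree from time $T$ onward unless $r<s$ at one of $X_0,X_0',Y_1,\dots,Y_{T-1}$. Now $ET=1/s$ and $\pi(r<s)\le s\mu(r<s)/\bar r$. Taking $s=n^{-1/2}$,

$$\alpha(n)\le e^{-\sqrt n}+(3/\bar r)\,\mu(r<n^{-1/2}). \tag{3.2}$$

Every such chain is therefore strongly mixing.

For a set $B$ of positive integers, write $\Gamma(B)=\bigcup_{j\in B}\Gamma_j$. By (2.1), $a_n/n$ is summable on $\Gamma(B)$ if and only if $\sum_{j\in B}a_{2^j}<\infty$.

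THEOREM 3.1. *Assume Condition 1, and let $x_0\ne M$ be a point of the support of $\mu$. Let $B$ be an infinite set with $\sum_{j\in B}a_{2^j}<\infty$. There is a stationary, reversible, strongly mixing Markov chain with marginal law $\mu$ for which $M_n\to x_0$ in probability as $n\to\infty$ in $\Gamma(B)$, however ties are broken.*

PROOF. We choose $r$ so that the chain is slow to discover large values of $f$, and lingers near $x_0$ at the required times.

Take a finite version of $f$ that is bounded near $x_0$. Choose $h_0<h_1<\cdots$ tending to infinity, with $f\le h_0$ near $x_0$ and $\mu(f>h_{i-1})\le4^{-i}$ for $i\ge1$. Put $A_0=[f\le h_0]$ and $A_i=[h_{i-1}<f\le h_i]$. Choose integers $0=j_0<j_1<\cdots$ such that

$$h_i\sum_{j\in B,\ j\ge j_i}a_{2^j}\le2^{-i}\qquad(i\ge1),$$

and define

$$c_j=\sum_{i:\ j_i\le j}\big(h_ia_{2^j}+2^{-i}2^{(j_i-j)/2}\big).$$

Then $c_j\ge2^{-j/2}$ and $\sum_{j\in B}c_j<\infty$. Choose $z_j\ge1$ tending to infinity with $\sum_{j\in B}z_j^2c_j<\infty$.

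The function $\mu(x_0-s,x_0+s)$ is continuous in $s$, and positive for $s>0$. After deleting finitely many members of $B$, we may therefore take disjoint sets $C_j\subset A_0$, $j\in B$, which shrink to $x_0$ and have $\mu(C_j)=z_j^2c_j$. Put $L_j=\lceil z_jc_j2^j\rceil$. Define $r=1/L_j$ on $C_j$, and $r=2^{-j_i}$ on what remains of $A_i$.

The chain holds its value $X_1$ for a finite time $\tau_0$. Its later sojourns are independent and identically distributed pairs $(Z_k,\tau_k)$. The position $Z_k$ has law $\pi$, and given $Z_k$ the duration $\tau_k$ is geometric with mean $1/r(Z_k)$. For any Borel set $A$,

$$E[\tau_1;Z_1\in A]=\frac{\mu(A)}{\bar r},\qquad E[\tau_1^2;Z_1\in A]\le\frac2{\bar r}\int_A\frac{d\mu}{r}. \tag{3.3}$$

Fix $\delta>0$, and let $n\to\infty$ with $n\in\Gamma_j$ and $j\in B$.

(i) Let $A'=\bigcup_{i:\,j_i>j}A_i$. On this set $r<1/n$. The probability that one of $X_1,\dots,X_n$ lies in $A'$ is at most

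$$\mu(A')+n\pi(A')\le(1+1/\bar r)\mu(A')\to0.$$

(ii) Let $A=\{x\notin A':|x-x_0|>\delta/2\}$. On $A$ we have $f\le c_j/a_{2^j}$. Only a fixed finite number of the $C_k$ meet $A$, so

$$\int_A\frac{d\mu}{r}\le O(1)+\sum_{i:\ j_i\le j}4^{-i}2^{j_i}=O(2^jc_j^2).$$

Partition the line into intervals $I$ of length $2a_{2^j}$, and put $T_I=\sum_{k=1}^n\tau_k1[Z_k\in A\cap I]$. By (3.3),

$$ET_I\le2nc_j/\bar r,\qquad \sum_I\operatorname{Var}T_I=O(n^2c_j^2).$$

Chebyshev's inequality gives $\sup_IT_I=O_P(nc_j)$.

A window of length $2a_n$ meets at most two of these intervals. So, outside the event in (i), every window centered farther than $\delta$ from $x_0$ holds at most $\tau_0+2\sup_IT_I=O_P(nc_j)$ observations.

(iii) Since $E\tau_1=1/\bar r$, the sojourns numbered $1,\dots,\lfloor\bar rn/2\rfloor$ are all complete by time $n$ with probability tending to one. Each of them, independently, lies in $C_j$ and lasts at least $L_j$ steps with probability

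$$\pi(C_j)(1-1/L_j)^{L_j-1}\ge\frac{z_j^2c_j}{e\bar rL_j}\ge\frac{z_j2^{-j}}{2e\bar r}.$$

Since $z_j\to\infty$, at least one of them does so with probability tending to one. A single value then occurs at least $L_j\ge z_jc_jn/2$ times.

The count in (iii) exceeds the bound in (ii) with probability tending to one. Hence $P(|M_n-x_0|>\delta)\to0$. ∎

COROLLARY 3.1. *Fix a density satisfying Condition 1, and consider all stationary strongly mixing sequences with this marginal density.*

(a) *Let $B$ be infinite. There are such a sequence and a $\delta>0$ with $\liminf_{n\in\Gamma(B)}P(|M_n-M|>\delta)>0$ if and only if $\sum_{n\in\Gamma(B)}a_n/n<\infty$.*

(b) *There is such a sequence for which $M_n$ converges in probability to a point other than $M$ if and only if $\sum a_n/n<\infty$. No choice of $\{a_n\}$ makes $M_n$ weakly consistent for all of them.*

(c) *The relation*

$$\frac1{\log N}\sum_{n\le N}\frac1n\,1[\,|M_n-M|>\delta\,]\to0\quad\text{with probability one}$$

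*holds for all such sequences and all $\delta>0$ if and only if $\liminf a_n\log n>0$.*

PROOF. If the series in (a) converges, use Theorem 3.1. If it diverges, Theorem 2.2 shows that the proportion of errors in $\Gamma(B)\cap[1,N]$, weighted by $a_n/n$, tends to zero with probability one. Its expectation then tends to zero, so the lower limit in (a) is zero.

For (b), apply (a) and Theorem 3.1 with $B$ the set of all positive integers. Then apply Theorem 3.1 to a sufficiently sparse $B$.

Sufficiency in (c) follows from (1.1) and Kronecker's lemma. If $\liminf a_n\log n=0$, monotonicity lets us choose $J_k\to\infty$ with $J_ka_{2^{J_k}}\le2^{-k}$. Apply Theorem 3.1 to $B=\bigcup_k[J_k,2J_k)$, and take $\delta=|x_0-M|/2$. Along $N=2^{2J_k}$, the expectation of the average in (c) has lower limit at least $\frac12$. ∎

The same chains show that the exponent in Theorem 2.3 cannot be lowered when $\theta<\gamma<\theta+1$.

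THEOREM 3.2. *In Theorem 3.1 let $f$ be bounded, and let $a_n=(\log n)^{-\gamma}$ for $n\ge2$. Suppose that $\theta>0$, $0<\kappa\le1$ and $\kappa<\gamma-\theta$. Let $B=\{\lfloor i^{1/\kappa}\rfloor:i\ge1\}$, which has asymptotically $J^\kappa$ members up to $J$. Then the chain can be chosen with $\alpha(n)=O((\log n)^{-\theta})$. In particular, if $\gamma>\theta+1$, there is a chain with this rate for which $M_n\to x_0$ in probability.*

PROOF. Take $h_0=\sup f$ and omit all terms with $i\ge1$ from the construction. Then $c_j$ is of order $j^{-\gamma}$. Choose $z_j^2=j^{\gamma-\theta-\kappa}$. We have $L_j\le2^j$ for large $j$, and

$$\sum_{j\in B,\ j\ge J}\mu(C_j)=O\Big(\sum_{j\in B,\ j\ge J}j^{-\theta-\kappa}\Big)=O(J^{-\theta}).$$

Off the sets $C_j$ we have $r=1$. Thus $\mu(r<n^{-1/2})=O((\log n)^{-\theta})$, and (3.2) applies. For the last assertion take $\kappa=1$. ∎

We do not settle strong consistency at $\gamma=\theta$, or convergence to a wrong point at $\gamma=\theta+1$. The next theorem shows that the requirement $\alpha(m)<\frac14$ cannot be removed from Theorem 2.2.

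THEOREM 3.3. *Assume Condition 1 and $\sum a_n/n=\infty$. There are a stationary ergodic sequence with marginal law $\mu$ and a $\delta>0$ for which the series in (1.1) diverges with probability one.*

PROOF. Let $\xi^{(1)},\xi^{(2)},\dots$ be independent stationary chains of the form (3.1), the $k$th having constant $r=1/L_k$. Independently of them, take independent labels $N_t$ with $P(N_t=k)=2^{-k}$. Put $X_t=\xi_t^{(N_t)}$. This sequence has marginal law $\mu$. It is a factor of a product of mixing systems, hence ergodic. Choose $\delta$ with $\mu(|x-M|>2\delta)>0$.

Suppose that $L_1,\dots,L_{k-1}$ have been chosen. Freeze the chains numbered $k,k+1,\dots$ at their values at time 1. Given these values, the resulting sequence is ergodic, and its marginal law has a unique largest atom at $\xi_1^{(k)}$.

Intervals of length $2a_n$ that avoid this atom have probability at most $2^{-k-1}+o(1)$, uniformly. As in Wegman's argument for Type III, the Glivenko–Cantelli theorem for ergodic sequences gives $M_n\to\xi_1^{(k)}$ for the frozen sequence. We can therefore choose a finite range $R_k$ of sample sizes, beyond the earlier ranges, such that $\sum_{n\in R_k}a_n/n\ge1$ and

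$$P\big(|M_n-\xi_1^{(k)}|<\delta\text{ for all }n\in R_k\big)\ge1-2^{-k}$$

for the frozen sequence. Now put $L_k=4^k\max R_k$ and continue.

The actual and frozen sequences agree through time $\max R_k$, except with probability at most $\sum_{i\ge k}4^{-i}$. By the Borel–Cantelli lemma, the displayed event holds for the actual sequence for all large $k$. The $\xi_1^{(k)}$ are independent with law $\mu$, so infinitely many lie farther than $2\delta$ from $M$. Each such large $k$ contributes at least one to the series. ∎

The factor $1+\varepsilon$ in Theorem 2.1 is also needed. In (3.1), let $r=2^{-j_i}$ on disjoint intervals of probability $2^{-i}$, $i\ge1$. As in step (i) above, those with $j_i>j$ are still empty throughout $\Gamma_j$ with probability tending to one. If $j_i$ grows rapidly, then $D_n(0)$ tends to zero as slowly as we please. There is thus a universal restriction on how often an interval can be overfilled by a fixed factor, but none on how long it can stay empty.

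We close with a comment on records such as the blood flow curves mentioned by Wegman. Under Conditions 1 and 2, with $\sum a_n/n=\infty$, the misleading record lengths carry only a finite part of the total weight. A median of $M_1,\dots,M_N$ with weights $a_n/n$ therefore converges to $M$ with probability one. Condition 2 is a real restriction for such data, since it fails when the phase of a cycle is remembered forever.
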